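# The Price of Information in the Censored Newsvendor Problem with Many Unknown Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve the Bayesian newsvendor problem with unobservable lost sales, to leading order, when the number $d$ of unknown parameters grows in proportion to the horizon $N$. Demand is linear or log-linear in $d$ independent sub-Gaussian features. The noise has a known log-concave density, and the priors are strongly log-concave and satisfy a convergence condition. We show that the dynamic program, whose state is a distribution on $\mathbb R^d$, reduces to a scalar integral equation for the *price of information*. Its solution gives the limiting optimal cost per period and an explicit policy that attains it. In every such model the myopic policy exceeds the optimal cost by an amount of order $N$. For additive normal demand with small noise and large $N/d$, the excess is at least 8% of the optimal mismatch cost when overage and underage costs are equal, and the cost ratio is unbounded as the critical fractile tends to zero.

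Key words: Inventory, censoring, Bayesian dynamic programming, value of information, high-dimensional regression

A retailer who runs out of stock does not learn how much she could have sold. Extra stock therefore buys information, and she must decide how much that information is worth. Ding and Puterman (1998) studied this decision for parametric demand. In a two period model they showed that the optimal order is at least the myopic, or *Bayesian newsvendor* (BN), order. They explained the difference by an addition to the shortage penalty, equal to the marginal value of information. Their formula for this addition contains the value function of a dynamic program on probability distributions. It gives the direction of the correction but leaves its size and its benefit to be computed.

The direction is now well understood. Harpaz, Lee and Winkler (1982) gave an early version of the inequality. Ding, Puterman and Bisi (2002), Lu, Song and Zhu (2008) and Bensoussan, Çakanyıldırım and Sethi (2009) treated general horizons. Solutions are much rarer. Lariviere and Porteus (1999) and Bisi, Dada and Tokdar (2011) obtained them for Weibull demand with one unknown parameter and a conjugate prior, and Chen (2010) developed bounds and heuristics. Besbes, Chaneton and Moallemi (2022) found that in the Weibull model the BN policy loses very little in many practical instances. This has cast doubt on whether buying information matters.

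A seller of short-lived products, however, typically forecasts from product features (Ban and Rudin, 2019) and may have only a few observations per coefficient. In this regime Barbier et al. (2019) determined the Bayes error of generalized linear models with non-adaptive observations. Xu and Kabashima (2016) studied thresholds for one-bit measurements by non-rigorous methods. Neither paper charges for the choice of observation. The closest control result is that of Singhvi, Zou and Bhattacharjee (2026), who found the exact Bayes regret of a Gaussian linear bandit with horizon proportional to dimension. In their model all policies learn at the same rate, and the myopic policy is asymptotically optimal. Under censoring the policy controls the rate of learning, and the trade-off has to be resolved.

This paper resolves it. Under the assumptions of Section 1, when $N/d\to T$ the minimal expected mismatch cost divided by $d$ converges to

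$$\min_b\Big\{T\,R(b)+\int_0^\infty P_b(V(\lambda))\,d\lambda\Big\}.$$

Here $b$ is a target for the final posterior variance, $R(b)$ is the myopic cost per period at that variance, and $V$ summarizes the prior. The price $P_b$ solves the scalar equation (8). An order that depends only on the current forecast and the average posterior variance attains the limit. No conjugacy is needed, and normal, lognormal, gamma and Weibull regressions with known shape are covered.

The proof compares sales data with a fictitious Gaussian signal about the parameter. This device comes from the Hamilton–Jacobi approach to inference (Mourrat, 2021) and has a linear ancestor in Marchenko and Pastur (1967). Adding observations one at a time follows Reeves and Pfister (2019).

Section 1 gives the model and Section 2 constructs the price. Section 3 proves the main result, Theorem A. Section 4 shows that overstocking is necessary and computes the Ding–Puterman penalty for our policy. Section 5 contains examples and Section 6 concludes.

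## 1 A Newsvendor with Many Unknown Parameters

### 1.1 Demand, Costs and Policies

The unit cost $c$, salvage value $h$ and shortage penalty $p$ satisfy $h<c<p$. The critical fractile is $k=(p-c)/(p-h)$. Stocking $y$ against demand $x$ costs $cx+\ell(y-x)$, where

$$\ell(t)=(c-h)t^++(p-c)t^-.$$

No policy affects $cx$, so *cost* will mean the mismatch cost $\ell$.

Demand in period $n=1,\dots,N$ is

$$X_n=g(a_n\cdot\theta+\varepsilon_n).$$

The parameter $\theta\in\mathbb R^d$, the features $a_n$ and the noises $\varepsilon_n$ are independent. We assume:

**(A1)** Either $g(z)=z$ (*additive* demand, for which we put $\gamma=0$), or $g(z)=e^{\gamma z}$ with $\gamma>0$ (*multiplicative* demand).

**(A2)** Each $\varepsilon_n$ has the same known log-concave density $f$, and $Ee^{\gamma\varepsilon_n}<\infty$.

**(A3)** The coordinates of the vectors $\sqrt d\,a_n$ are iid with a fixed sub-Gaussian law of mean 0 and variance 1.

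The mean of $f$ serves as an intercept. Logarithms of lognormal, gamma and Weibull variables have log-concave densities. As usual with normal demand, the additive model permits negative values.

In period $n$ the newsvendor sees $a_n$, chooses a level $y_n$ in the range of $g$, and observes only the sales $\min(X_n,y_n)$. Stock is not carried over. A policy is any measurable rule for choosing $y_n$ from $a_n$ and the observed past. Randomization cannot lower the minimal cost, so we ignore it.

Write $\mathcal C_d=E\sum_{n\le N}\ell(y_n-X_n)$ for the cost of a policy and $\mathcal C_d^*$ for its infimum. The BN order $y_n^{BN}$ is the $k$-fractile of $X_n$ given $a_n$ and the past. Always using it costs $\mathcal C_d^{BN}$.

Limits are taken as $d\to\infty$ with $N/d\to T\in(0,\infty)$. A sequence of policies is *asymptotically optimal* if $\mathcal C_d-\mathcal C_d^*=o(N)$.

### 1.2 Beliefs and Error Curves

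Let $\pi_n$ be the law of $\theta$ given the first $n-1$ periods, and let $\hat\theta_n$ be its mean. Define the *average variance* $v_n$, the *forecast* $w_n$ and the *margin* $\xi_n$ by

$$v_n=d^{-1}\operatorname{tr}\operatorname{Cov}(\pi_n),\qquad w_n=a_n\cdot\hat\theta_n,\qquad y_n=g(w_n+\xi_n).$$

Let $\mathcal P_d$ be the set of laws on $\mathbb R^d$ whose density is $e^{-|\theta|^2/2}$ times a log-concave function. Exact and censored observations both have log-concave likelihoods. Hence $\pi_1\in\mathcal P_d$ implies $\pi_n\in\mathcal P_d$ under every policy.

For $\theta\sim\pi\in\mathcal P_d$ and $\lambda\ge0$, let $Y=\sqrt\lambda\,\theta+W$, where $W$ is an independent standard normal vector. The *error curve* of $\pi$ is

$$V_\pi(\lambda)=d^{-1}E|\theta-E[\theta\mid Y]|^2 .$$

Thus $v_n=V_{\pi_n}(0)$. The newsvendor never sees $Y$. Our last assumption is:

**(A4)** The priors $\pi_1\in\mathcal P_d$ have mean zero, and their error curves converge pointwise to a function $V$ with $\int_0^\infty V=\infty$. We put $\rho=V(0)$.

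This holds if the coordinates of $\theta$ are iid from a fixed centered law in $\mathcal P_1$. It also holds for nonsingular centered normal priors with covariance at most $I$ whose spectral distributions converge to a law other than the point mass at zero. For the standard normal prior, $V(\lambda)=1/(1+\lambda)$.

We use three published facts.

**(F1)** Under a law in $\mathcal P_d$, every 1-Lipschitz function $\phi$ satisfies $Ee^{t(\phi-E\phi)}\le e^{t^2/2}$ (Bobkov and Ledoux, 2000). In particular $\operatorname{Cov}(\theta)\preceq I$ and, by scaling, $\operatorname{Cov}(\theta\mid Y)\preceq I/(1+\lambda)$.

**(F2)** The mutual information is $I(\theta;Y)=\frac d2\int_0^\lambda V_\pi$ (Guo, Shamai and Verdú, 2005). Also $V_\pi'(\lambda)=-d^{-1}E\operatorname{tr}[\operatorname{Cov}(\theta\mid Y)^2]$ (Payaró and Palomar, 2009).

**(F3)** If log-concave densities $q_j$ converge weakly to a continuous density $q$, then $\sup_xe^{t|x|}|q_j(x)-q(x)|\to0$ for some $t>0$ (Cule and Samworth, 2010).

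By (F2) and the Cauchy–Schwarz inequality, $-V_\pi'\ge V_\pi^2$. Therefore

$$(1/V_\pi)'\ge1,\qquad V_\pi(\lambda)\le\frac1{\lambda+1/V_\pi(0)}\le\frac1{1+\lambda}.\tag{1}$$

## 2 The Price of Information

### 2.1 The Cost and Information of One Order

Throughout, $Z$ is a standard normal variable independent of everything else. Let $f_v$, $F_v$ and $\bar F_v$ be the density, distribution function and survival function of $\varepsilon+\sqrt vZ$. Put

$$C(v,\xi)=E\,\ell\big(g(\xi)-g(\varepsilon+\sqrt vZ)\big).$$

If the error in the forecast $w$ is normal with variance $v$, then margin $\xi$ costs $e^{\gamma w}C(v,\xi)$. Since

$$\partial_\xi C=(p-h)g'(\xi)[F_v(\xi)-k],\tag{2}$$

$C$ decreases strictly up to the myopic margin $\xi^0(v)=F_v^{-1}(k)$ and then increases to infinity. Conditioning on part of the forecast error gives

$$e^{\gamma w}C(v+s,\xi)=E\big[e^{\gamma(w+\sqrt sZ)}C(v,\xi-\sqrt sZ)\big].\tag{3}$$

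We will see that at average variance $v$ the forecast is approximately $N(0,\rho-v)$. Accordingly, for $0\le v\le\rho$, define

$$\omega_v=e^{\gamma\sqrt{\rho-v}\,Z},\qquad R(v)=E[\omega_v]\,C(v,\xi^0(v)).$$

The function $R$ is continuous, and (3) shows that it is strictly increasing.

The Fisher information for location in an observation from $f_u$ censored at $\xi$ is

$$J(u,\xi)=\int_{-\infty}^\xi\frac{(f_u')^2}{f_u}\,dx+\frac{f_u(\xi)^2}{\bar F_u(\xi)}.$$

For $0<u\le v\le1$ define

$$K(u,v,\xi)=E\,J(u,\xi-\sqrt{v-u}\,Z).$$

This is the information that an order placed at variance $v$ supplies later, when the variance has fallen to $u$ and its forecast has been revised by $\sqrt{v-u}\,Z$.

Finally, for a density $q$ with survival function $\bar Q$, the entropy of an observation censored at $\xi$ is

$$\mathsf H(q,\xi)=-\int_{-\infty}^\xi q\log q\,dx-\bar Q(\xi)\log\bar Q(\xi).$$

**Lemma 1.** *The function $J$ is continuous, positive and nondecreasing in $\xi$, with $J(u,\xi)\le J(u,\infty)\le1/u$. For $u<v$ we have $\partial_\xi K>0$. There is a continuous function $L$, with $0\le L(u,v,\xi)\le u^{-2}$, such that*

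$$K(u,v,\xi)=J(v,\xi)+\int_u^vL(r,v,\xi)\,dr.\tag{4}$$

*Moreover,*

$$\mathsf H(f_v,\xi)-E\,\mathsf H(f_u,\xi-\sqrt{v-u}\,Z)=\frac12\int_u^vK(r,v,\xi)\,dr.\tag{5}$$

**Proof.** Each of $q=f_r$ and $q=\bar F_r$ is a Gaussian convolution of a log-concave function. Hence $q>0$ and $0\le-(\log q)''\le1/r$. The derivatives of $\log q$ grow at most polynomially and $f_r$ has exponential tails, locally uniformly in $r>0$. This justifies the differentiations below.

We have $\partial_\xi J=f_u(f_u'/f_u+f_u/\bar F_u)^2\ge0$. This does not vanish identically, since $J(u,-\infty)=0$, so $\partial_\xi K>0$ for $u<v$. Also $J(u,\infty)=-\int f_u(\log f_u)''\le1/u$.

Let $\mathcal L=\partial_r-\frac12\partial_\xi^2$. Both choices of $q$ satisfy $\mathcal Lq=0$, and so

$$\mathcal L(-q\log q)=\frac{(q')^2}{2q},\qquad \mathcal L\frac{(q')^2}{q}=-q\,[(\log q)'']^2.$$

It follows that $\mathcal L\,\mathsf H(f_r,\xi)=J/2$ and $\mathcal LJ=-\tilde J$, where

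$$\tilde J(r,\xi)=\int_{-\infty}^\xi f_r[(\log f_r)'']^2dx+\bar F_r(\xi)[(\log\bar F_r)''(\xi)]^2\in[0,r^{-2}].$$

Put $L(r,v,\xi)=E\tilde J(r,\xi-\sqrt{v-r}\,Z)$. For smooth $\phi$ of polynomial growth, the $r$-derivative of $E\phi(r,\xi-\sqrt{v-r}\,Z)$ is $E(\mathcal L\phi)(r,\xi-\sqrt{v-r}\,Z)$. Integrating from $u$ to $v$ gives (4) and (5). ∎

### 2.2 The Price Equation

Let $\psi$ be a bounded function on $[0,1]$ that vanishes near zero. Think of $\psi(v)$ as the price of information at variance $v$. Define the *credit* earned by an order and the *debt* of a belief:

$$B_\psi(v,\xi)=J(v,\xi)\psi(v)+\int_0^vL(u,v,\xi)\psi(u)\,du,\qquad \Psi_\psi(\pi)=\int_0^\infty\psi(V_\pi(\lambda))\,d\lambda.\tag{6}$$

If $\psi$ is nondecreasing and right continuous, then (4) and (1) give

$$B_\psi(v,\xi)=\int_{[0,v]}K(u,v,\xi)\,d\psi(u),\qquad 0\le\Psi_\psi(\pi)\le\int_0^{V_\pi(0)}\frac{\psi(u)}{u^2}\,du.\tag{7}$$

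In that case $B_\psi$ is nonnegative and nondecreasing in $\xi$.

Given a target variance $b$, we seek prices under which the best expected cost net of credit is the same at every variance above $b$.

**Proposition 1.** *For each $b\in(0,\rho]$ there is a unique continuous nondecreasing function $P_b$ on $[0,\rho]$ that vanishes on $[0,b]$ and satisfies*

$$E\min_{\xi\in\mathbb R}\big\{\omega_vC(v,\xi)-B_{P_b}(v,\xi)\big\}=R(b),\qquad b\le v\le\rho.\tag{8}$$

*It is positive on $(b,\rho]$, and $b\mapsto P_b$ is continuous in the supremum norm.*

**Proof.** [*Step 1: a contraction.*] Fix $0<\delta\le b$. For real $x$ and bounded measurable $\psi$ on $[\delta,\rho]$, put

$$M(v,x,\psi)=E\min_{\xi\ge\xi^0(v)}\Big\{\omega_vC(v,\xi)-xJ(v,\xi)-\int_\delta^vL(u,v,\xi)\psi(u)\,du\Big\}.$$

On this range, $J\ge J_0:=\min_{\delta\le v\le\rho}J(v,\xi^0(v))>0$. Thus $M$ is continuous and decreasing in $x$, with slope at most $-J_0$. Let $\mathcal T\psi(v)$ be the unique $x$ with $M(v,x,\psi)=R(v\wedge b)$. Then

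$$|\mathcal T\psi(v)-\mathcal T\psi'(v)|\le\frac1{J_0\delta^2}\int_\delta^v|\psi-\psi'|.$$

So $\mathcal T$ is a contraction, with constant $1/2$, in the norm $\sup_ve^{-2v/(J_0\delta^2)}|\psi(v)|$.

When $x$, $\psi$ and $Z$ are bounded, only a bounded set of $\xi$ matters in the minimum, because $C\to\infty$. On that set the expression in braces is equicontinuous in $v$. For bounded $x$ and $\psi$, the minimum is dominated by a multiple of $e^{\gamma|Z|}$. Hence $\mathcal T$ maps bounded sets to bounded equicontinuous sets, and its fixed point $P_b$ is continuous.

Since $M(v,0,0)=R(v)$, the fixed point vanishes on $[\delta,b]$. Extended by zero, it does not depend on $\delta$. The target enters only through $R(v\wedge b)$, so $P_b$ is continuous in $b$.

[*Step 2: monotonicity.*] Take a grid $b=t_0<\dots<t_m=\rho$ with spacing $s$. Define $\psi^s$ to be zero below $b$, constant on each $[t_i,t_{i+1})$, and equal to $\mathcal T\psi^s$ at the grid points. This is an explicit recursion, since $\mathcal T\psi^s(t_i)$ uses only values to the left of $t_i$.

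Suppose $\psi^s$ is nondecreasing up to $t_i$, and let $\psi$ be $\psi^s$ held constant from $t_i$ on. Then $B_\psi$ is nondecreasing in $\xi$, so the constraint $\xi\ge\xi^0$ can be dropped. By (7),

$$B_\psi(t_{i+1},\xi)=E\,B_\psi(t_i,\xi-\sqrt sZ).$$

Let $w\sim N(0,\rho-t_{i+1})$, so that $w+\sqrt sZ\sim N(0,\rho-t_i)$. Using (3) and moving the minimum inside the expectation over $Z$,

$$M(t_{i+1},\psi^s(t_i),\psi^s)\ge E\min_\xi\big\{e^{\gamma(w+\sqrt sZ)}C(t_i,\xi)-B_\psi(t_i,\xi)\big\}=R(b).$$

Therefore $\psi^s(t_{i+1})\ge\psi^s(t_i)$, and $\psi^s$ is nondecreasing by induction.

Taking $\xi=\xi^0$ in $M$ shows that $\psi^s\le R(\rho)/J_0$. Equicontinuity now gives $\|\psi^s-\mathcal T\psi^s\|_\infty\to0$ as $s\to0$. By the contraction property $\psi^s\to P_b$ uniformly, so $P_b$ is nondecreasing.

[*Step 3.*] For nondecreasing functions the constraint $\xi\ge\xi^0$ is immaterial, so (8) is equivalent to the fixed point equation. This proves existence and uniqueness. If $P_b(v)=0$ for some $v>b$, then (8) reads $R(v)=R(b)$, which is false. ∎

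Step 2 is also a convergent method for computing $P_b$. We extend $P_b$ as a constant on $[\rho,1]$ and write $B_b$ and $\Psi_b$ for its credit and debt. The *$b$-policy* orders

$$y_n=g\big(w_n+\xi_b(v_n,w_n)\big),\qquad \xi_b(v,w)=\text{the least minimizer of }\ e^{\gamma w}C(v,\xi)-B_b(v,\xi).\tag{9}$$

## 3 The Main Result

We first show that under every policy the debt falls by the credit earned, up to a vanishing error. This requires a description of one period that is uniform over beliefs.

Let $\theta\sim\pi\in\mathcal P_d$ have mean $\hat\theta$, and let $Y$ be as in Section 1.2. Let $a$ and $\varepsilon$ be a fresh feature vector and noise. Put

$$A=E[\theta\mid Y]-\hat\theta,\qquad D=\theta-E[\theta\mid Y],\qquad U=a\cdot(A+D).$$

We write $\|\cdot\|_j$ for the $L^j$ norm of a random variable, and $\kappa$ for constants that do not depend on $d$, $\pi$, $\lambda$ or the policy.

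**Lemma 2.** *We have $\||D|^2-E|D|^2\|_4\le\kappa\sqrt d$. Consider any sequence of $(d,\pi,\lambda)$ with $d\to\infty$, $V_\pi(0)\to v$ and $V_\pi(\lambda)\to u$. Then the laws of $U$ given $a$, of $a\cdot A$ given $a$, and of $a\cdot D$ given $(a,Y)$ converge weakly in probability to $N(0,v)$, $N(0,v-u)$ and $N(0,u)$ respectively.*

**Proof.** The Jacobian of $E[\theta\mid Y]$ in $Y$ is $\sqrt\lambda\operatorname{Cov}(\theta\mid Y)$, which has norm at most $\sqrt\lambda/(1+\lambda)$. Thus each $S\in\{A+D,A,D\}$ is a centered 2-Lipschitz function of $(\theta,W)$, whose law is in $\mathcal P_{2d}$. Also $E|S|^2\le d$. Applying (F1) to $|S|$ and to the coordinates of $S$ gives

$$\||S|^2-E|S|^2\|_4\le\kappa\sqrt d,\qquad E\max_i|S_i|\le\kappa\sqrt{\log 2d}.\tag{10}$$

We now use the two-copy argument of Diaconis and Freedman (1984). Let $S'$ be an independent copy of $S$, taken conditionally on $Y$ when $S=D$. The relevant covariance matrix is at most $I$, so $E(S\cdot S')^2\le d$.

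Let $r=\lim E|S|^2/d$, which equals $v$, $v-u$ or $u$. Then $|S|^2/d\to r$ and $|S-S'|^2/d\to2r$ in probability. By (10) and Lindeberg's theorem, applied given $S$ and $S'$,

$$Ee^{it\,a\cdot S}\to e^{-rt^2/2},\qquad Ee^{it\,a\cdot(S-S')}\to e^{-rt^2}.$$

These are the mean and the mean squared modulus of the conditional characteristic function of $a\cdot S$. That function therefore converges to $e^{-rt^2/2}$ in $L^2$ for every $t$. ∎

Let $\xi=\xi(a)$ be any margin rule. Given $a$, observing sales is the same as observing $O=\min(U+\varepsilon,\xi)$. Let $\pi'$ be the law of $\theta$ given $(a,O)$.

**Lemma 3.** *Write $v=V_\pi(0)$. As $d\to\infty$, the following hold uniformly in $\pi\in\mathcal P_d$, in $\lambda$ and in the rule $\xi$.*

*i) $\sup_x|E[\ell(g(x)-g(U+\varepsilon))\mid a]-C(v,x)|\to0$ in $L^2$. Also, the $k$-fractile of $U+\varepsilon$ given $a$, minus $\xi^0(v)$, tends to zero in probability.*

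*ii) For fixed $u>0$, if $V_\pi(\lambda)=u$, then $2I(Y;O\mid a)=E\int_u^vK(r,v,\xi)\,dr+o(1)$.*

*iii) $\|V_{\pi'}(\lambda)-V_\pi(\lambda)\|_3=o(d^{-1/2})$.*

**Proof.** It suffices to argue along sequences as in Lemma 2.

i) After averaging over $\varepsilon$, the cost is a Lipschitz function of $g(U)$, uniformly in $x$. The supremum is therefore at most $\kappa$ times the Wasserstein-1 distance between the law of $g(U)$ given $a$ and the law of $g(\sqrt vZ)$. By (A3) and (F1), for every fixed $t$,

$$Ee^{tU}\le Ee^{\kappa t^2|\theta-\hat\theta|^2/d}=O(1).\tag{11}$$

Hence $Eg(U)^4$ is bounded. The distance is thus bounded in $L^4$ and, by Lemma 2, tends to zero in probability. The claim about fractiles follows from Lemma 2, because $F_v$ has a unique $k$-fractile.

ii) Let $q_a$ be the density of $U+\varepsilon$ given $a$, and $q_{a,Y}$ that of $a\cdot D+\varepsilon$ given $(a,Y)$. Then

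$$I(Y;O\mid a)=E\,\mathsf H(q_a,\xi)-E\,\mathsf H(q_{a,Y},\xi-a\cdot A).$$

Both densities are log-concave, are bounded by $\sup f$, and have second moment at most $|a|^2+E\varepsilon^2$. For such a density $q$, the Cauchy–Schwarz inequality gives the second of the bounds

$$|q\log q|\le\kappa\sqrt q,\qquad \int\sqrt q\le\kappa(1+|a|^2)^{1/2}.\tag{12}$$

By Lemma 2, (F3) and dominated convergence, both

$$\sup_x|\mathsf H(q_a,x)-\mathsf H(f_v,x)|\qquad\text{and}\qquad\sup_x|\mathsf H(q_{a,Y},x)-\mathsf H(f_u,x)|$$

tend to zero in probability. By (12) they do so in $L^1$.

The function $\mathsf H(f_u,\cdot)$ is bounded and uniformly continuous, and $\xi$ is fixed given $a$. Lemma 2 therefore allows us to replace $a\cdot A$ by $\sqrt{v-u}\,Z$ in $E\,\mathsf H(f_u,\xi-a\cdot A)$. Now apply (5).

iii) Put $\Gamma=(|D|^2-E|D|^2)/\sqrt d$ and $\tilde X=U+\varepsilon$. The conditional variance formula gives

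$$d\,[V_{\pi'}(\lambda)-V_\pi(\lambda)]=\sqrt d\,E[\Gamma\mid a,O]-E\big[\,|E[D\mid a,Y,O]|^2\bigm|a,O\big].\tag{13}$$

Since $O$ is a function of $(a,\tilde X)$, Jensen's inequality lets us replace $O$ by $\tilde X$ when bounding the $L^3$ norm of either term.

Consider the second term. The law of $\theta$ given $(a,Y,\tilde X)$ has density at most $\Xi=\sup f/q_{a,Y}(a\cdot D+\varepsilon)$ with respect to its law given $Y$. Its relative entropy is thus at most $\log\Xi$. By (F1) and the variational formula for relative entropy,

$$|E[D\mid a,Y,\tilde X]|^2\le2\log\Xi.$$

Here $\Xi\ge1$, and $E\sqrt\Xi=\sqrt{\sup f}\;E\int\sqrt{q_{a,Y}}\le\kappa$ by (12). So the second term of (13) is bounded in $L^3$.

For the first term, $\|\Gamma\|_4\le\kappa$, so by interpolation it is enough to prove $\|E[\Gamma\mid a,\tilde X]\|_1\to0$. This norm equals $E\int|r_a(x)|\,dx$, where $r_a(x)=E[\Gamma f(x-U)\mid a]$. For any $m>0$,

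$$E\int|r_a|\le E\big[|\Gamma|\,1\{|\tilde X|>m\}\big]+\Big(2m\,E\int r_a^2\Big)^{1/2},$$

and the first term on the right is at most $\kappa/m$.

Let $\tilde f(t)=\int f(x)f(x+t)\,dx$, a bounded continuous function. With an independent copy $(\theta',\Gamma')$ of $(\theta,\Gamma)$,

$$E\int r_a^2=E\big[\Gamma\Gamma'\tilde f(a\cdot(\theta-\theta'))\big].$$

As in Lemma 2, the average of $\tilde f(a\cdot(\theta-\theta'))$ over $a$ converges in probability to a constant. Since $E\Gamma\Gamma'=0$ and $\|\Gamma\Gamma'\|_2\le\kappa$, we get $E\int r_a^2\to0$. Let $d\to\infty$ and then $m\to\infty$. ∎

**Proposition 2.** *Let $\delta>0$, and let $\mathcal K$ be a compact subset of $C[0,1]$ whose members vanish on $[0,\delta]$. Then, uniformly over policies,*

$$E\,\sup_{\psi\in\mathcal K}\ \max_{n\le N}\ \Big|\Psi_\psi(\pi_{n+1})-\Psi_\psi(\pi_1)+\frac1d\sum_{j=1}^nB_\psi(v_j,\xi_j)\Big|\to0.\tag{14}$$

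**Proof.** By (1) and Lemma 1, both $\Psi_\psi$ and $B_\psi$ are linear in $\psi$ and bounded by $2\|\psi\|_\infty/\delta$. Using finite nets and piecewise linear approximation, it suffices to treat a single function $\psi(r)=(r-u)^+$ with $u\ge\delta$. Its credit is $\int_u^vK(r,v,\xi)\,dr$ if $v>u$, and zero otherwise.

Condition on the past at some period, in which the belief moves from $\pi$ to $\pi'$. Put

$$\chi=V_{\pi'}-V_\pi,\qquad \lambda^*=\min\{\lambda\ge0:V_\pi(\lambda)\le u\}\le1/u.$$

By Lemma 3(iii), $\|\chi(\lambda)\|_3\le\eta_d$ for a deterministic $\eta_d=o(d^{-1/2})$. Both curves lie below $u$ when $\lambda>1/u$. Hence

$$\Psi_\psi(\pi')-\Psi_\psi(\pi)=\int_0^{\lambda^*}\chi\,d\lambda+\mathcal R,\qquad 0\le\mathcal R\le\int_0^{1/u}\big(|\chi|-|V_\pi-u|\big)^+d\lambda.$$

By (1), $|V_\pi(\lambda)-u|\ge u^2|\lambda-\lambda^*|/2$ on $[0,1/u]$. Also $E(|\chi|-t)^+\le\min(\eta_d,\eta_d^3/t^2)$. Integrating gives $E\mathcal R\le8\eta_d^2/u^2=o(1/d)$.

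Now take $Y$ at $\lambda=\lambda^*$. It is independent of $a$, and conditionally independent of $(a,O)$ given $\theta$. By (F2), the chain rule and Lemma 3(ii),

$$E\int_0^{\lambda^*}\chi\,d\lambda=\frac2d\big[I(\theta;Y\mid a,O)-I(\theta;Y)\big]=-\frac2dI(Y;O\mid a)=-\frac1dEB_\psi(v,\xi)+o(1/d).$$

When $\lambda^*=0$, the integral and the credit both vanish.

Thus $\int_0^{\lambda^*}\chi\,d\lambda+B_\psi/d$ has conditional mean $o(1/d)$. Its conditional second moment is $O(\eta_d^2+d^{-2})=o(1/d)$. Sum over the $O(d)$ periods and apply Doob's inequality to the centered terms. ∎

We can now solve the control problem. Define

$$\Lambda(b)=T\,R(b)+\int_0^\infty P_b(V(\lambda))\,d\lambda,\qquad 0<b\le\rho.$$

**Theorem A.** *Assume (A1)–(A4) and $N/d\to T\in(0,\infty)$. Then $\Lambda$ attains its minimum, and*

$$\lim_{d\to\infty}\frac{\mathcal C_d^*}{d}=\min_{0<b\le\rho}\Lambda(b).$$

*For every minimizer $b$, the $b$-policy (9) is asymptotically optimal.*

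**Proof.** All error terms below are uniform over policies. Define

$$Q_b(v,w)=\min_\xi\{e^{\gamma w}C(v,\xi)-B_b(v,\xi)\},$$

and define the *slack* $\Delta_b\ge0$ by

$$e^{\gamma w}C(v,\xi)=Q_b(v,w)+B_b(v,\xi)+\Delta_b(v,w,\xi).\tag{15}$$

These functions are continuous in all their arguments, including $b$. Fix any $\delta\in(0,\rho)$. For $b\in[\delta,\rho]$, $|Q_b|$ is at most a constant times $1+e^{\gamma w}$.

By Proposition 1, the set $\{P_b:\delta\le b\le\rho\}$ is compact, so Proposition 2 applies to it. By (A4) and (1), $\Psi_b(\pi_1)\to\int_0^\infty P_b(V(\lambda))\,d\lambda$ uniformly over these $b$. Also $\Lambda$ is continuous.

[*Step 1: costs.*] The forecast $w_n$ is a conditional expectation of $a_n\cdot\theta$. By (11), applied to the prior, $Ee^{tw_n}=O(1)$ for each $t$. Lemma 3(i) and the Cauchy–Schwarz inequality give

$$\mathcal C_d=E\sum_ne^{\gamma w_n}C(v_n,\xi_n)+o(d).\tag{16}$$

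[*Step 2: forecasts.*] The conditional expectation of $|\theta|^2/d$ given the past is $|\hat\theta_n|^2/d+v_n$. Applying (10) to the prior, we get, uniformly in $n$,

$$E\big|\,|\hat\theta_n|^2/d+v_n-\rho\,\big|\to0,\qquad E\max_i|\hat\theta_{n,i}|=o(\sqrt d).$$

So $(v_n-\rho)^+\to0$ in probability. By Lindeberg's theorem, the law of $w_n$ given the past approaches $N(0,(\rho-v_n)^+)$ weakly in probability.

For $v\le\rho$ we have $EQ_b(v,\sqrt{\rho-v}\,Z)=R(v\wedge b)$. This is (8) when $v\ge b$, and the definition of $R$ when $v<b$. The variables $Q_b(v_n,w_n)$ are bounded in $L^2$. Hence their conditional means given the past differ from $R(v_n\wedge b)$ by $o(1)$ in $L^1$, and their centered sum is $O(\sqrt d)$ in $L^2$.

Since $|Q_b-Q_{b'}|\le2\|P_b-P_{b'}\|_\infty/\delta$, a finite net gives

$$E\sup_{\delta\le b\le\rho}\Big|\frac1d\sum_n\big[Q_b(v_n,w_n)-R(v_n\wedge b)\big]\Big|\to0.\tag{17}$$

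[*Step 3: upper bound.*] Fix $b\in(0,\rho]$ and take $\delta<b$. The $b$-policy has zero slack. Combining (14)–(17), its cost satisfies

$$\frac{\mathcal C_d}d=\frac1dE\sum_nR(v_n\wedge b)+\Psi_b(\pi_1)-E\Psi_b(\pi_{N+1})+o(1)\le\Lambda(b)+o(1).$$

[*Step 4: the variance stays away from zero.*] Take $\psi(r)=(r-\delta)^+$. By de Bruijn's identity, which is (5) with $\xi=\infty$,

$$B_\psi\le\int_\delta^1J(r,\infty)\,dr\le\bar B,$$

where $\bar B$ is twice the difference between the entropies of $f_1$ and $f$. This is finite and does not depend on $\delta$.

By (A4) we may now fix $\delta$ so small that $\int_0^\infty(V-\delta)^+>T\bar B+1$. By (14), with probability tending to one, $\Psi_\psi(\pi_n)>0$ for all $n\le N$. On this event $v_n>\delta$ for all $n\le N$.

[*Step 5: lower bound.*] For an arbitrary policy we choose the target in hindsight. Let $\beta$ be the point of $[\delta,\rho]$ nearest to $\min_{n\le N}v_n$. By Step 4, with probability tending to one, $v_n\wedge\beta=\beta$ for every $n$.

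At a period $m$ where $v_m$ is smallest, $\Psi_\beta(\pi_m)=0$. Indeed, either $v_m\le\beta$, or $\beta=\rho$ and $P_\beta\equiv0$. Credits are nonnegative, so (14) gives $E\Psi_\beta(\pi_{N+1})\to0$.

Because (14) and (17) are uniform in $b$, we may put $b=\beta$ in (15) and sum. This yields

$$\frac{\mathcal C_d}d=E\Lambda(\beta)+\frac1dE\sum_n\Delta_\beta(v_n,w_n,\xi_n)+o(1).\tag{18}$$

Together with Step 3,

$$\min_{[\delta,\rho]}\Lambda\le\liminf\frac{\mathcal C_d^*}d\le\limsup\frac{\mathcal C_d^*}d\le\inf_{(0,\rho]}\Lambda.$$

So all four quantities are equal, and Step 3 gives the last assertion. ∎

Identity (18) also describes all asymptotically optimal policies. They are exactly those for which $\Lambda(\beta)\to\min\Lambda$ in probability and the expected total slack is $o(N)$.

## 4 The Effect of Censoring on the Order

### 4.1 Overstocking Is Necessary

The inequality of Ding and Puterman allows the optimal and myopic orders to be nearly equal. In our model the difference persists through almost the whole horizon.

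**Theorem B.** *Under the hypotheses of Theorem A, fix $\alpha\in(0,1)$ and $\bar w<\infty$. There is $\eta>0$ such that, for every asymptotically optimal sequence of policies,*

$$E\,\#\{n\le\alpha N:\ |w_n|\le\bar w,\ y_n<y_n^{BN}+\eta\}=o(N).$$

*Here $y_n^{BN}$ is computed from the policy's own history. Consequently,*

$$\liminf_{d\to\infty}\frac{\mathcal C_d^{BN}-\mathcal C_d^*}{N}>0\qquad\text{and}\qquad\liminf_{d\to\infty}\frac{\mathcal C_d^{BN}}{\mathcal C_d^*}>1.$$

**Proof.** Keep $\delta$ and $\beta$ from Steps 4 and 5 above, and work on the event that every $v_n$ exceeds $\delta$. By (18), the expected total slack is $o(N)$.

[*Step 1.*] For $\xi\le\xi^0(v)$, the slack is nonincreasing in $\xi$ and is at least $e^{\gamma w}[C(v,\xi)-C(v,\xi^0(v))]$. Since $Ew_n^2\le1$, the expected number of periods with $\xi_n<\xi^0(v_n)-1$ is $o(N)$. In every other period,

$$J(v_n,\xi_n)\ge J_1:=\min_{\delta\le v\le1}J(v,\xi^0(v)-1)>0.$$

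[*Step 2.*] We show that the target is not approached early. Choose $0<\tau<\delta/2$ with $8\tau/\delta^2<J_1(1-\alpha)T$. Let $\psi(r)=(r-\beta+\tau)^+$, which ranges over a compact set as $\beta$ varies.

Suppose $v_m<\beta+\tau$ for some $m\le\alpha N$. Then $\Psi_\psi(\pi_m)\le8\tau^2/\delta^2$ by (7). But $v_n\ge\beta$ for all $n$, so (6) and Step 1 give

$$\frac1d\sum_{n\ge m}B_\psi(v_n,\xi_n)\ge\tau J_1(1-\alpha)T-o_P(1).$$

The credit earned would exceed the remaining debt by a fixed amount. By (14), this has vanishing probability. Hence, with probability tending to one, $v_n\ge\beta+\tau$ for all $n\le\alpha N$. Since $v_1\to\rho$, we may also assume $\beta\le\rho-\tau/2$.

[*Step 3.*] Consider the compact set

$$\delta\le b\le\rho-\tau/2,\qquad b+\tau\le v\le1,\qquad |w|\le\bar w.$$

On it $P_b(v)>0$. As $P_b$ is continuous, (7) and Lemma 1 give $\partial_\xi B_b>0$. The nonnegative function $\Delta_b(v,w,\cdot)$ thus has a negative derivative at $\xi^0(v)$, so it is positive there. By compactness and the monotonicity in Step 1, there is $\eta'>0$ such that $\Delta_b\ge\eta'$ on this set whenever $\xi\le\xi^0(v)+2\eta'$.

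It follows that $\xi_n>\xi^0(v_n)+2\eta'$ in all but an expected $o(N)$ of the periods under consideration. By Lemma 3(i), the BN margin is below $\xi^0(v_n)+\eta'$ in all but an expected $o(N)$ periods. Since $g'$ is bounded away from zero on compact sets, the first assertion follows.

The argument is valid along any subsequence of $d$. The BN policy violates its conclusion with $\bar w=2$, since $P(|w_n|\le2)\ge3/4$. So it is not asymptotically optimal along any subsequence. As $\mathcal C_d^*=O(N)$, both inequalities follow. ∎

### 4.2 The Augmented Penalty

By (2), the margin $\xi=\xi_b(v,w)$ satisfies the first order condition

$$(c-h)F_v(\xi)=\bar F_v(\xi)\,[\,p+i-c\,],\qquad i=\frac{\int_{[0,v]}\partial_\xi K(u,v,\xi)\,dP_b(u)}{g'(w+\xi)\,\bar F_v(\xi)}.\tag{19}$$

This is the fractile equation of Ding and Puterman, with an explicit marginal value of information $i$. It is zero when $v\le b$ and positive when $b<v\le\rho$. We have not assumed convexity, so (19) is a necessary condition and (9) selects among its solutions.

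For additive demand the margin does not depend on the forecast, and (8) becomes

$$P_b(v)=\min_\xi\frac{C(v,\xi)-R(b)-\int_b^vL(u,v,\xi)P_b(u)\,du}{J(v,\xi)}.$$

The price is the least excess cost per unit of Fisher information, after a rebate. The rebate arises because an old observation becomes more informative as other data reduce the uncertainty in its forecast.

For multiplicative demand the margin is nonincreasing in the forecast. To see this, add the optimality inequalities for $\xi=\xi_b(v,w)$ and $\xi'=\xi_b(v,w')$ to get

$$(e^{\gamma w}-e^{\gamma w'})\,[C(v,\xi)-C(v,\xi')]\le0.$$

Both margins lie where $C$ is strictly increasing. The newsvendor therefore experiments most on low-volume products.

## 5 Examples

We now measure the loss from myopia in a case with a closed form. Take additive demand with $N(0,\sigma^2)$ noise, the standard normal prior, and $p-h=1$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $H=\varphi/(1-\Phi)$, $z_k=\Phi^{-1}(k)$ and $s=\sigma^2+v$. With $\xi=z\sqrt s$,

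$$C(v,\xi)=\sqrt s\,C_1(z),\qquad C_1(z)=\varphi(z)+z[\Phi(z)-k],$$

$$J(v,\xi)=j(z)/s,\qquad j(z)=\Phi(z)-z\varphi(z)+\varphi(z)H(z).$$

Define

$$G(z)=3\int_0^1E\,j\Big(\frac{z-\sqrt{1-t^2}\,Z}{t}\Big)dt=3\Phi(z)-z\varphi(z)+3\varphi(z)\int_0^1t\,EH\big(tz+\sqrt{1-t^2}\,Z\big)\,dt.\tag{20}$$

The second expression follows by multiplying normal densities. Note that $0<G\le3$.

**Example 1.** After $d\to\infty$, let $T\to\infty$ and $\sigma T\to0$. We claim that

$$\frac{\mathcal C_d^*}d\to2\min_z\frac{C_1(z)}{G(z)},\qquad\frac{\mathcal C_d^{BN}}d\to2\,\frac{C_1(z_k)}{G(z_k)}.\tag{21}$$

For the BN policy this applies to both the upper and the lower limit in $d$.

To prove it, take $\psi(u)=[(\sigma^2+u)^{3/2}-(2\sigma^2)^{3/2}]^+$. Substituting $\sigma^2+u=t^2s$ in (7) gives $B_\psi(v,\xi)=\sqrt s\,G(z)+O(\sigma)$ uniformly. Since $\psi(u)\le(2u)^{3/2}$, we also have

$$\Psi_\psi(\pi_1)=\int_0^1\frac{\psi(u)}{u^2}\,du\to2,\qquad\Psi_\psi(\pi_n)\le4\sqrt{2v_n}.$$

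Write $s_n=\sigma^2+v_n$ and $\xi_n=\bar z_n\sqrt{s_n}$. By (14) and (16), under every policy,

$$\frac1dE\sum_n\sqrt{s_n}\,G(\bar z_n)=2-E\Psi_\psi(\pi_{N+1})+o(1),\qquad\frac{\mathcal C_d}d=\frac1dE\sum_n\sqrt{s_n}\,C_1(\bar z_n)+o(1).$$

Credits are nonnegative and $C_1\ge\varphi(z_k)$. Therefore

$$E\Psi_\psi(\pi_{N+1})\le4\sqrt2\,E\min_n\sqrt{v_n}+o(1)\le\frac{4\sqrt2}{T\varphi(z_k)}\,\frac{\mathcal C_d}d+o(1),$$

which vanishes whenever $\mathcal C_d/d$ is bounded. Hence no policy beats $2\min(C_1/G)$, and a constant $\bar z_n=z$ costs $2C_1(z)/G(z)$. Under the BN policy, Lemma 3(i) lets us replace $\bar z_n$ by $z_k$ in both sums. This proves (21).

**Example 2.** Let $k=1/2$. The even part of $j$ is $\frac12+\varphi^2/[2\Phi(1-\Phi)]$. Pólya's (1949) inequality $4\Phi(x)[1-\Phi(x)]\ge e^{-2x^2/\pi}$ bounds this by $\frac12+\pi^{-1}e^{-(1-2/\pi)x^2}$. The first expression in (20) then gives

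$$G(0)\le\frac32+\frac{3}{\pi\big(1+\sqrt{2-4/\pi}\big)}<2.0155.$$

The function $H$ is convex (Sampford, 1953), so $H(x)\ge\sqrt{2/\pi}+2x/\pi$. The second expression in (20) gives $G(1/3)>2.2976$. Also $C_1(0)>0.3989$ and $C_1(1/3)<0.4210$. The ratio of the BN limit to the optimal limit in (21) is therefore at least

$$\frac{0.3989\times2.2976}{2.0155\times0.4210}>1.08.$$

**Example 3.** Let $k\to0$ and put $\zeta=-z_k$. Since $H(x)\le1+x^+$, (20) gives $G(-\zeta)=\varphi(\zeta)(\zeta+O(1))$. The BN limit in (21) is thus asymptotic to $2/\zeta$.

At $z=-\zeta/2$, the standard bounds on Mills' ratio give $\varphi(z)+z\Phi(z)\le4\varphi(z)/\zeta^2$ and $k|z|\le\varphi(\zeta)/2\le\varphi(z)/\zeta^2$. So $C_1(z)\le5\varphi(z)/\zeta^2$, while $G(z)\ge\zeta\varphi(z)/2$. The optimal limit is therefore at most $20/\zeta^3$.

The ratio of the two limits is at least $(1+o(1))\zeta^2/10$, which grows like $\log(1/k)$.

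## 6 Conclusion

Under (A1)–(A4), with the horizon proportional to the number of parameters, the censored newsvendor problem has an explicit solution to leading order. The newsvendor chooses a target variance, computes a price of information from (8), and in each period minimizes her cost net of the credit for what the order will reveal. Ignoring that credit raises her mismatch cost by a fixed proportion.

Our results are limits as $d\to\infty$, and we have not obtained a rate of convergence. Other open questions include:

i) Sparse priors and discrete demand, which fall outside our assumptions;

ii) An unknown noise distribution;

iii) Storable goods and $(s,S)$ systems, where the stock on hand must join the average variance as a state variable.
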